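\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\def\tht{\widetilde{\theta}}
\def\ET{\widehat{\theta}^{\,\rm ET}}
\def\CP{\widehat{\theta}^{\,\rm CP}}
\def\Db{\overline{D}}
\def\ep{\varepsilon}

\title{{\bf Does an Entropically Tilted Posterior Concentrate at Its Benchmark? A Sharp Threshold at Variance Ratio Nine}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}
Entropic tilting benchmarks a small area posterior by prescribing the expectation of an aggregate. We ask whether the resulting posterior places its mass near the prescribed value. In the hierarchical Fay--Herriot model, the answer is governed by the ratio $\rho$ of the largest to the smallest marginal variance of the direct estimates. With $m$ areas, the worst-case posterior variance of the aggregate, relative to its direct sampling variance, has order $1$ if $\rho<9$, order $\sqrt m$ if $\rho=9$, and order $m$ if $\rho>9$. Below the threshold, tilting agrees with conditioning on the constraint, uniformly over all benchmarks and under arbitrary misspecification of the regression. For every $\rho>9$, there are designs in which, for a whole interval of benchmarks, the posterior splits into two components that both miss the benchmark. If a covariate is omitted, this can happen even when the benchmark is the true value of the aggregate.

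\bigskip\noindent
{\bf Key words}: benchmarking; Fay--Herriot model; phase transition; small area estimation

\section{Introduction}
Statistical agencies usually require model-based small area estimates to add up to a trusted figure for a larger region. One reason is the consistency of published tables. Another is protection against an inadequate model, which matters most when the trusted figure and the model disagree. Methods for adjusting point estimates are well developed; see \cite{datta} and \cite{bell}.

There are two main ways to benchmark an entire posterior distribution. The first constrains the parameters. \cite{zhang} and \cite{okonek} condition on the benchmark, and \cite{bhowmick} construct priors supported on the constraint set. The second constrains only posterior expectations, and selects the distribution closest to the original posterior in Kullback--Leibler divergence. This is entropic tilting, reviewed by \cite{tallman}. It was used for benchmarking with a normal approximation by \cite{janicki}, and with exact hierarchical posteriors by \cite{sugasawa}, who propose reading credible intervals from the tilted posterior.

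A distribution can have the right mean and almost no mass near it. Classical conditional limit theorems suggest that this should not happen here, because tilting and conditioning on an average are asymptotically equivalent for independent variables \citep{cover,csiszar}. A hierarchical posterior is not a product measure, however, and tilting also moves the random effect variance. In statistical mechanics, failure of the equivalence is called nonequivalence of ensembles. \cite{ellis} and \cite{touchette} characterize it by nonconcavity of an entropy function, which leaves the task of deciding when nonconcavity occurs in a given model. It is also known that likelihoods and posteriors of variance components can be multimodal for particular data sets \citep{liu,gross}. To our knowledge, neither phenomenon has been studied for benchmarked posteriors, and the threshold found below is new.

We determine exactly how unequal the areas of a Fay--Herriot model may be before tilting can fail. If the marginal standard deviations of the direct estimates differ by a factor of at most three, the tilted posterior concentrates at every benchmark. For any larger factor there is a counterexample with an intercept-only model and equal weights. We obtain the exact order of the worst-case posterior variance below, at and above the threshold. For designs with two sampling variances, we also identify all the benchmarks at which concentration fails, and the limiting posterior at each of them.

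Section~2 gives the upper bounds for general designs. Section~3 solves the two-group design and shows that the bounds are attained. Section~4 contains a numerical example, and Section~5 discusses the scope of the results. All proofs are in the Appendix.

\section{Concentration of the Benchmarked Posterior}

\subsection{The hierarchical Fay--Herriot model}
For direct estimates $y=(y_1,\dots,y_m)^\top$, the fitted model \citep{fay} is
$$
y\mid\theta\sim N(\theta,D),\qquad \theta\mid\beta,A\sim N(X\beta,AI),\qquad \pi(\beta,A)\propto\pi(A)=A^{-a-1}e^{-b/A}.
$$
Here $D=\diag(D_1,\dots,D_m)$ is known, with $0<D_L\le D_i\le D_U$. The matrix $X$ has full column rank, and $n=m-{\rm rank}(X)\ge3$. We allow either $a,b>0$, the inverse gamma prior, or $(a,b)=(-1,0)$, the uniform prior. The posterior is denoted by $f(\cdot\mid y)$.

The regression need not be correct. We assume only that the true area means and the data are generated by
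$$
\theta^*\sim N(\mu,A_0I),\qquad y\mid\theta^*\sim N(\theta^*,D),
$$
where $\mu\in\mathbb R^m$ is arbitrary and $A_0\ge0$. The case $A_0=0$ covers any fixed vector of area means. The symbols $P$ and $O_P$ refer to this sampling distribution. The quantity that governs our results is
$$
\rho=\frac{A_0+D_U}{A_0+D_L}.
$$

\subsection{Entropic tilting as a shift of the data}
Let $W$ be a nonrandom $m\times J$ matrix of rank $J$. For a benchmark $C\in\mathbb R^J$, the tilted posterior is
$$
g_C(\theta)\propto\exp(\gamma^\top W^\top\theta)f(\theta\mid y),\qquad\text{with $\gamma$ chosen so that } E_{g_C}[W^\top\theta]=C.
$$
We extend $g_C$ to $(\theta,\beta,A)$ by applying the same factor to the joint posterior. Completing the square in the normal likelihood gives
\begin{equation}\label{shift}
g_C(\cdot)=f(\cdot\mid y+DW\gamma).
\end{equation}
This is the familiar exponential family structure behind Tweedie's formula \citep{efron}. Since the posterior is proper for all data, $W^\top\theta$ has a finite moment generating function everywhere. It also has full support, so $\gamma\mapsto C$ is a bijection of $\mathbb R^J$ \citep[Theorem~9.2]{barndorff}.

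We use the standard diagonal form of the restricted likelihood \citep[Chapter~15]{hodges}. Let the columns of the $m\times n$ matrix $K$ be an orthonormal basis of the orthogonal complement of the columns of $X$, chosen so that $K^\top DK=\Delta=\diag(d_1,\dots,d_n)$. Then $D_L\le d_j\le D_U$. Put $z=K^\top(y+DW\gamma)$. By \eqref{shift},
\begin{equation}\label{postA}
g_C(A)\propto\pi(A)\prod_{j=1}^n(A+d_j)^{-1/2}\exp\Big\{-\frac{z_j^2}{2(A+d_j)}\Big\},
\end{equation}
and $\theta\mid A\sim N(\tht(A),\Sigma(A))$ under $g_C$, where
\begin{equation}\label{cond}
\begin{split}
\tht(A)&=y+DW\gamma-DK(AI+\Delta)^{-1}z,\\
\Sigma(A)&=D-DK(AI+\Delta)^{-1}K^\top D.
\end{split}
\end{equation}

\subsection{Variance of the tilted posterior}
We compare the tilted posterior variance of a linear combination with the sampling variance of its direct estimate, and take the worst case:
$$
R=\sup_{C\in\mathbb R^J}\ \sup_{h\ne0}\ \frac{\Var_{g_C}(h^\top\theta)}{h^\top Dh}.
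$$
Because of the supremum over $C$, a bound on $R$ applies to internal and external benchmarks alike. For a constraint with weights $w_i=O(m^{-1})$, the aggregate $w^\top\theta$ has mean equal to its benchmark and variance $O(R/m)$. It therefore concentrates at the benchmark whenever $R=o_P(m)$.

Throughout, $M$ and $\ep$ denote positive constants that depend only on $(A_0,D_L,D_U,a,b)$ and may change from line to line. In particular, they do not depend on $X$, $W$ or $\mu$.

\begin{thm}\label{thm:upper}
\begin{enumerate}
\item[(i)] If $\rho<9$, there are $M$ and $\ep$ such that $P(R\le M)\ge1-2e^{-\ep n}$ whenever $n\ge M$ and $J\le\ep n$.
\item[(ii)] If $\rho=9$ and $J=O(\sqrt n)$, then $R=O_P(\sqrt n)$ as $n\to\infty$.
\item[(iii)] For every $\rho$, $J$ and $y$, we have $R\le Mn$.
\end{enumerate}
\end{thm}

The constant nine arises as follows. Parametrize \eqref{postA} by $\tau=(A_0+D_U)/(A+D_U)$, which is proportional to the shrinkage factor of the noisiest area. In this coordinate, a shift of the data can only increase the expected curvature of the negative log-likelihood. Without a shift, the expected curvature contributed by the $j$th contrast is a positive multiple of
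$$
1-e_j\tau(3-2\tau),\qquad\text{where } e_j=\frac{D_U-d_j}{A_0+D_U}\le1-\frac1\rho .
$$
The maximum of $\tau(3-2\tau)$ is $9/8$. Thus the curvature is nonnegative for all $\tau$ exactly when $e_j\le8/9$.

\subsection{Comparison with conditioning}
Consider one constraint with weight vector $w$. The tilted posterior and the conditioned posterior give the benchmarked estimators
$$
\ET(C)=E_{g_C}[\theta],\qquad \CP(C)=E_f[\theta\mid y,\ w^\top\theta=C].
$$

\begin{thm}\label{thm:cond}
Let $\rho<9$ and $J=1$. Suppose that $X$ contains an intercept, $\sum_iw_i=1$ and $\max_i|w_i|\le\overline w/m$. For $n\ge M$, with probability at least $1-2e^{-\ep n}$,
$$
\sup_{C\in\mathbb R}\ \sum_{i=1}^m\big\{\ET_i(C)-\CP_i(C)\big\}^2\le M',
$$
where $M'$ depends only on $\overline w$ and $(A_0,D_L,D_U,a,b)$.
\end{thm}

The average squared difference per area is thus $O(m^{-1})$, however far the benchmark lies from the data.

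\section{The Two-Group Design}
In this section, $X$ consists of an intercept. There are $qm$ areas with $(D_i,\mu_i)=(D_L,\mu_L)$ and $pm$ areas with $(D_i,\mu_i)=(D_U,\mu_U)$, where $p+q=1$ and $D_L<D_U$. The fitted regression is correct if $\mu_L=\mu_U$. Otherwise it omits the group indicator.

\subsection{Mean constraint above the threshold}
Fix a rational $p\in(0,1)$, and let $m\to\infty$ with $pm$ an integer. We benchmark the simple average $S=m^{-1}\sum_i\theta_i$. Put
$$
\Db=qD_L+pD_U,\quad d=pD_L+qD_U,\quad \kappa=\sqrt{pq}\,(D_U-D_L),\quad C_0=\frac{D_U\mu_L-D_L\mu_U}{D_U-D_L}.
$$
For $A\ge0$, define
\begin{align*}
V(A)&=\Db-\frac{\kappa^2}{A+d}=\frac{\Db A+D_LD_U}{A+d},\\
F(A)&=q\Big\{\log(A+D_L)+\frac{A_0+D_L}{A+D_L}\Big\}+p\Big\{\log(A+D_U)+\frac{A_0+D_U}{A+D_U}\Big\},
\end{align*}
and $H_t(A)=F(A)-t^2V(A)$. The function $V$ is positive, bounded and strictly increasing. The critical ratio for this design will be
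$$
\rho_c(p)=\inf\Big\{x+\frac1{h_p(x)}:\ x>1,\ h_p(x)>0\Big\},
$$
where
$$
h_p(x)=u_p(x)-\frac1{x-1},\qquad u_p(x)=\frac{2(q^2x^3-p^2)}{x(p+qx)(p+qx^2)}.
$$

Let the benchmark $C_m$, which may depend on $y$ and $\theta^*$, converge in probability to a constant $C_0+c$. Changing signs if necessary, we take $c\ge0$. Write $g=g_{C_m}$. Posterior laws below converge weakly in probability, and $\delta_x$ is the point mass at $x$.

\begin{thm}\label{thm:split}
\begin{enumerate}
\item[(i)] If $\rho\le\rho_c(p)$, the law of $S$ under $g$ converges to $\delta_{C_0+c}$.
\item[(ii)] If $\rho>\rho_c(p)$, there is a unique $t_*>0$ for which $H_{t_*}$ has more than one global minimizer on $[0,\infty)$. It has exactly two, $A_-<A_+$. Put $c_\pm=t_*V(A_\pm)$. If $c\notin(c_-,c_+)$, the conclusion of (i) holds. If $c\in(c_-,c_+)$, the law of $S$ under $g$ converges to
\begin{equation}\label{mixture}
\frac{c_+-c}{c_+-c_-}\,\delta_{C_0+c_-}+\frac{c-c_-}{c_+-c_-}\,\delta_{C_0+c_+},
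\end{equation}
and $\Var_g(S)\to(c-c_-)(c_+-c)$ in probability. In this case, for every $\delta>0$ there is $\eta>0$ such that, with probability tending to one,
$$
g\Big(\min_\pm|S-C_0-c_\pm|>\delta\Big)\le e^{-\eta m},\qquad
\frac1m\big\|\ET(C_m)-\CP(C_m)\big\|^2\ge\eta .
$$
\item[(iii)] We have $9\le\rho_c(p)<\infty$, and $\rho_c(p)\to9$ as $p\to0$. If $p$, $A_0$ and $D_L$ are fixed and $D_U\to\infty$, then $c_-\to0$ and $c_+\to\infty$.
\end{enumerate}
\end{thm}

Given any $\rho>9$, we can choose $p$ with $\rho_c(p)<\rho$. For that design $R$ has order $m$, and the conclusion of Theorem~\ref{thm:cond} fails by a factor of order $m$. The threshold nine and the bound in Theorem~\ref{thm:upper}(iii) are therefore sharp.

The failure does not require an erroneous benchmark. Both the internal benchmark $m^{-1}\sum_iy_i$ and the true aggregate $m^{-1}\sum_i\theta_i^*$ converge to $q\mu_L+p\mu_U$, which corresponds to
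\begin{equation}\label{true}
c=\frac{\Db}{D_U-D_L}(\mu_U-\mu_L).
\end{equation}
By (iii), any fixed nonzero omitted effect puts $|c|$ inside $(c_-,c_+)$ once $D_U$ is large enough. A posterior benchmarked to the true value then gives exponentially small probability to a neighborhood of that value. If one of the weights in \eqref{mixture} is below $0.025$, the equal-tailed $95\%$ credible interval for $S$ eventually excludes the benchmark.

The $O(m^{-1})$ divergence bound in Theorem~1 of \cite{sugasawa} does not hold in this regime. Its derivation uses a bounded tilting parameter, whereas a discrepancy of order one here requires $\gamma$ of order $m$.

\subsection{Regional constraint at the threshold}
The remaining rate is attained when a small group of noisy areas is benchmarked.

\begin{thm}\label{thm:crit}
Let $\rho=9$. Suppose that $k=\lfloor\sqrt m\rfloor$ areas have variance $D_U$, and let $w^\top\theta$ be the average of $\theta_i$ over those areas. For every $\alpha>0$ there is $\eta>0$ such that
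$$
\liminf_{m\to\infty}P\Big(\sup_{C\in\mathbb R}\frac{\Var_{g_C}(w^\top\theta)}{w^\top Dw}\ge\eta\sqrt m\Big)\ge1-\alpha .
$$
\end{thm}

At a suitable benchmark, the log-posterior of $\tau$ is nearly quartic and $\tau$ fluctuates on the scale $m^{-1/4}$. The same scale occurs in the critical Curie--Weiss model \citep{newman}.

\section{Numerical illustration}
Take $p=1/2$, for which $\rho_c(p)\approx19.0$. Let $A_0=D_L=0.5$ and $D_U=24.5$, so that $\rho=25$. The figures below are approximate solutions of the limiting equations
$$
H_t'(A_-)=H_t'(A_+)=0,\qquad H_t(A_-)=H_t(A_+),
$$
and do not come from a simulation. They are $t_*\approx0.409$, $(A_-,A_+)\approx(1.37,10.65)$ and $(c_-,c_+)\approx(0.87,2.57)$.

By \eqref{true}, the true benchmark splits the posterior when the omitted effect lies between about $1.7$ and $4.9$. For comparison, one noisy direct estimate has standard error $4.95$. If $\mu_L=0$ and $\mu_U=3$, the true aggregate tends to $1.5$. The posterior benchmarked to that value converges to masses $0.59$ and $0.41$ at the points $0.80$ and $2.51$. In contrast, the variances used in the Fay--Herriot simulation of \cite{sugasawa} give $\rho=2.5/0.8\approx3.1$, well below the threshold.

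\section{Concluding remarks}
Since $\rho\le D_U/D_L$, sampling standard errors within a factor of three of one another are sufficient for concentration at every benchmark. This can be checked before fitting the model. Otherwise, one can solve for $\gamma$ by one-dimensional quadrature in \eqref{postA} and \eqref{cond}, and inspect the density \eqref{postA} directly. Empirical Bayes tilting holds $A$ fixed and cannot split.

The splitting in Theorem~\ref{thm:split} requires a discrepancy between model and benchmark that does not vanish with $m$. A correct regression together with a true benchmark gives $c=0$, and the posterior then concentrates. Our results concern the exact tilted posterior, with normal random effects and a flat prior on $\beta$. We have not determined the corresponding thresholds for horseshoe random effects or for the Poisson--gamma model.

\appendix
\bigskip
\begin{center}{\bf\large Appendix A1: Proof of Theorem~\ref{thm:upper}}\end{center}

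Rescaling the data leaves $R$, $\rho$ and the form of the prior unchanged, so we assume $A_0+D_U=1$. Put
$$
\tau=\frac1{A+D_U}\in\Big(0,\frac1{D_U}\Big),\quad e_j=D_U-d_j,\quad v_j=A_0+d_j=1-e_j,\quad r_j=\frac1{1-e_j\tau}.
$$
Then $(A+d_j)^{-1}=\tau r_j$, $1\le r_j\le D_U/D_L$ and $(\tau r_j)'=r_j^2$, where primes denote derivatives in $\tau$. By \eqref{postA}, the density of $\tau$ under $g=g_C$ is proportional to $e^{-U}$, where
\begin{align*}
U&=\frac12\sum_{j=1}^n\{z_j^2\tau r_j-\log(\tau r_j)\}+U_0,\\
U_0&=b\tau r_0-(a+1)\log(\tau r_0)+2\log\tau,
\end{align*}
and $r_0=(1-D_U\tau)^{-1}>1$. With $c_j=2\tau^2e_jr_j^3\ge0$, differentiation gives
\begin{align}
2\tau U'&=\sum_{j=1}^n(\tau r_j^2z_j^2-r_j)+2\tau U_0',\label{U1}\\
2\tau^2U''&=\sum_{j=1}^n\{r_j(2-r_j)+c_jz_j^2\}+2\tau^2U_0''.\label{U2}
\end{align}
The prior terms are
\begin{align*}
\tau U_0'&=\frac b{D_U}r_0(r_0-1)-(a+1)r_0+2,\\
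\tau^2U_0''&=\frac{2b}{D_U}r_0(r_0-1)^2+(a+1)r_0(2-r_0)-2 .
\end{align*}
Both are bounded below for each of the permitted priors.

\medskip\noindent{\bf Step 1: a bound for all data.}
Let $\psi(\tau)=D^{-1/2}\tht(A)$ and $T=E_g\|\psi-E_g\psi\|^2$. Since $\Sigma(A)\preceq D$, we have $\Cov_g(\theta)\preceq(1+T)D$. It is enough to bound $T$ uniformly in $C$.

As $\tau\to0$, the function $\tau e^{-U}$ is of order $\tau^{n/2+a}$ and tends to zero. It is nonnegative at the other endpoint. Integration by parts therefore gives $E_g[\tau U']\le1$, and \eqref{U1} yields
$$
E_g\sum_j\tau r_j^2z_j^2\le Mn .
$$
Put $\psi_0=D^{-1/2}(y+DW\gamma)$. By \eqref{cond},
$$
\|\psi-\psi_0\|^2=\sum_jd_j\tau^2r_j^2z_j^2,\qquad \tau^2\|\psi'\|^2=\sum_jd_j\tau^2r_j^4z_j^2 .
$$
Since $d_j\tau\le1$ and the $r_j$ are bounded,
\begin{equation}\label{energy}
T\le Mn,\qquad E_g\big[\tau^2\|\psi'\|^2\big]\le Mn .
\end{equation}
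This proves (iii).

\medskip\noindent{\bf Step 2: sampling error, uniformly in $C$ and $\tau$.}
Write $z=\zeta+\xi$, where $\zeta=K^\top(y-\mu)$ has independent $N(0,v_j)$ entries. For every $C$, the vector $\xi$ lies in the nonrandom space $\mathcal L$ spanned by $K^\top\mu$ and the columns of $K^\top DW$. This space has dimension at most $J+1$. We claim that there is a random variable $N\ge0$ such that
\begin{equation}\label{noise}
\sup_{C,\tau}\sum_jc_j(v_j-z_j^2)\le MN,\qquad
Ee^{\lambda N/2}\le\sqrt2\,e^{n\lambda^2+\lambda(J+1)}\quad(0\le\lambda\le1/4).
\end{equation}

If $D_L=D_U$, all $c_j$ vanish and we take $N=0$. Otherwise, for $l\ge1$ let $\omega_{lj}=\{e_j/(D_U-D_L)\}^l\in[0,1]$ and $\Omega_l=\diag(\omega_{l1},\dots,\omega_{ln})$. Let $\Pi_l$ be the orthogonal projection onto $\Omega_l^{1/2}\mathcal L$. Minimizing $\|\Omega_l^{1/2}(\zeta+\xi)\|^2$ over $\xi\in\mathcal L$ gives
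$$
\sum_j\omega_{lj}(v_j-z_j^2)\le Y_l+Z_l,\qquad Y_l=\sum_j\omega_{lj}(v_j-\zeta_j^2),\quad Z_l=\|\Pi_l\Omega_l^{1/2}\zeta\|^2 .
$$
The variable $Z_l$ is a sum of at most $J+1$ independent $\chi_1^2$ variables with coefficients in $[0,1]$. Likewise, $-Y_l$ is a centered sum of $n$ such variables. The $\chi_1^2$ moment generating function gives, for $0\le\lambda\le1/4$,
$$
Ee^{\lambda|Y_l|}\le2e^{2n\lambda^2},\qquad Ee^{\lambda Z_l}\le e^{2\lambda(J+1)} .
$$

Now $c_j=\sum_{l\ge1}l(l+1)\tau^{l+1}e_j^l$ and $\tau<1/D_U$. Let $(\nu_l)$ be the probability weights proportional to $l(l+1)(1-D_L/D_U)^l$, and put $N=\sum_l\nu_l(|Y_l|+Z_l)$. The first inequality of \eqref{noise} follows by summing over $l$. The second follows from the inequalities of Jensen and Cauchy--Schwarz.

\medskip\noindent{\bf Step 3: curvature.}
Substituting $v_j=1-e_j$, we find
\begin{align}
r_j(2-r_j)+c_jv_j&=r_j^3\{(1-e_j\tau)(1-2e_j\tau)+2\tau^2e_j(1-e_j)\}\notag\\
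&=r_j^3\Big\{1-\frac98e_j+2e_j\Big(\tau-\frac34\Big)^2\Big\}.\label{nine}
\end{align}
Recall that $r_j\ge1$ and $0\le e_j\le1-1/\rho$. If $\rho<9$, then \eqref{nine} is at least $(9-\rho)/(8\rho)$. If $\rho=9$, the last factor is affine in $e_j\in[0,8/9]$, with endpoint values $1$ and $(4\tau/3-1)^2$. Hence, by \eqref{U2} and \eqref{noise}, for all $C$ and $\tau$,
\begin{equation}\label{curv}
2\tau^2U''\ge-M(N+1)+
\begin{cases}n(9-\rho)/(8\rho),&\rho<9,\\[2pt] n\min\{1,(4\tau/3-1)^2\},&\rho=9.\end{cases}
\end{equation}

\medskip\noindent{\bf Step 4: below the threshold.}
We use the inequality of \citet[Theorem~4.1]{brascamp}. If a density on an interval is proportional to $e^{-U}$ with $U''>0$, then $\Var(\varphi)\le E[(\varphi')^2/U'']$ for every $C^1$ function $\varphi$ of finite variance.

Let $0<\delta\le1$ and $J+1\le\delta n/8$. Taking $\lambda=\delta/8$ in \eqref{noise} gives $P(N>\delta n)\le\sqrt2e^{-n\delta^2/32}$. If $\delta$ is a small enough constant and $n$ is large, then on the event $N\le\delta n$, \eqref{curv} gives $\tau^2U''\ge\ep n$ for all $C$ and $\tau$. Applying the Brascamp--Lieb inequality to each coordinate of $\psi$ and using \eqref{energy}, we obtain
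\begin{equation}\label{Tbound}
\sup_CT\le M .
\end{equation}
This proves (i).

\medskip\noindent{\bf Step 5: at the threshold.}
Taking $\lambda=n^{-1/2}$ in \eqref{noise} shows that $N=O_P(\sqrt n)$. Given $\alpha>0$, choose $L$ such that $M(N+1)\le L\sqrt n$ with probability at least $1-\alpha$. On this event we use the bounded perturbation argument of \cite{holley}.

Fix a smooth function $\chi$ supported in $[-2,2]$, with $\chi''=1$ on $[-1,1]$, and let $M_0$ bound $|\chi|$ and $|\chi''|$. Put
$$
B^2=(2+8M_0)L,\qquad \delta_n=Bn^{-1/4},\qquad U_1(\tau)=4LB^2\chi\Big(\frac{\tau-3/4}{\delta_n}\Big).
$$
Take $n$ so large that $\delta_n\le1/8$, so that $U_1$ is supported in $[1/2,1]$. If $|\tau-3/4|\le\delta_n$, then $2\tau^2U_1''\ge2L\sqrt n$. Elsewhere $2\tau^2U_1''\ge-8LM_0\sqrt n$, while the last term in \eqref{curv} is at least $B^2\sqrt n$. In both cases,
$$
2\tau^2(U+U_1)''\ge L\sqrt n .
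$$
The ratio of the densities proportional to $e^{-U}$ and $e^{-U-U_1}$ lies in $[\Lambda^{-1},\Lambda]$, where $\Lambda=\exp(8LB^2M_0)$. Passing to the second density, applying the Brascamp--Lieb inequality and passing back gives
$$
T\le\frac{2\Lambda^2}{L\sqrt n}E_g\big[\tau^2\|\psi'\|^2\big]\le\frac{2\Lambda^2M}L\sqrt n
$$
for every $C$. This proves (ii). \qed

\bigskip
\begin{center}{\bf\large Appendix A2: Proof of Theorem~\ref{thm:cond}}\end{center}

Work on the event where \eqref{Tbound} holds, and fix $C$. Put $s=w^\top\tht(A)$, $\sigma^2=w^\top\Sigma(A)w$ and $\sigma_D^2=w^\top Dw$. Then $E_gs=C$ and $E_g(s-C)^2\le T\sigma_D^2$.

We have $D\succeq\Sigma(A)\succeq\Sigma(0)=X(X^\top D^{-1}X)^{-1}X^\top$. Since $X$ contains the vector $1$,
$$
\sigma_D^2\ge\sigma^2\ge\frac{(w^\top1)^2}{1^\top D^{-1}1}\ge\frac{D_L}m\ge\ep_0\sigma_D^2,\qquad \ep_0=\frac{D_L}{D_U\overline w^{\,2}} .
$$

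The conditional law given $w^\top\theta=C$ is the same under $f$ and $g$, because the tilting factor is constant on that hyperplane. Under this law, the density of $A$ relative to $g$ is
$$
\ell(A)=\frac{\phi(C;s,\sigma^2)}{E_g\phi(C;s,\sigma^2)},
$$
where $\phi$ is the normal density. The numerator is at most $(2\pi\ep_0\sigma_D^2)^{-1/2}$. By Jensen's inequality, the denominator is at least $(2\pi\sigma_D^2)^{-1/2}e^{-T/(2\ep_0)}$. Thus $\ell\le\ep_0^{-1/2}e^{T/(2\ep_0)}$.

Normal conditioning gives $E[\theta\mid A,\ w^\top\theta=C]=\tht+\Sigma w(C-s)/\sigma^2$. Moreover, $\|D^{-1/2}\Sigma w\|^2\le\sigma^2$ because $0\preceq\Sigma\preceq D$. A further use of Jensen's inequality gives
\begin{align*}
\big\|D^{-1/2}(\CP-\ET)\big\|^2&\le2E_g\Big[\ell(A)\Big\{\|\psi-E_g\psi\|^2+\frac{(C-s)^2}{\sigma^2}\Big\}\Big]\\
&\le2\ep_0^{-1/2}e^{T/(2\ep_0)}\,T(1+\ep_0^{-1}).
\end{align*}
This is bounded uniformly in $C$. \qed

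\bigskip
\begin{center}{\bf\large Appendix A3: Proof of Theorem~\ref{thm:split}}\end{center}

\noindent{\bf Step 1: the exact posterior.}
As columns of $K$, take orthonormal contrasts within each group, together with the vector $K_*$ whose entries are $-p/\sqrt{mpq}$ in group $L$ and $q/\sqrt{mpq}$ in group $U$. The corresponding $d_j$ are $D_L$, $D_U$ and $d$. For $w=m^{-1}1$, the vector $Dw$ is orthogonal to the within-group contrasts, and $K_*^\top Dw=\kappa/\sqrt m$.

Let $\bar y_L,\bar y_U$ be the group means and $Q_L,Q_U$ the within-group sums of squares. Put
$$
\widehat C_0=\frac{D_U\bar y_L-D_L\bar y_U}{D_U-D_L},\qquad t=\frac\gamma m+\frac{\bar y_U-\bar y_L}{D_U-D_L}.
$$
The shifted data have group means $\widehat C_0+tD_L$ and $\widehat C_0+tD_U$. The coordinate of $z$ along $K_*$ is therefore $\sqrt m\kappa t$. Equations \eqref{postA} and \eqref{cond} become
\begin{equation}\label{two}
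\begin{split}
g(A)&\propto\widetilde\pi(A)\exp\Big[-\frac m2\{F_m(A)-t^2V(A)\}\Big],\\
S\mid A&\sim N\big(\widehat C_0+tV(A),\ V(A)/m\big),
\end{split}
\end{equation}
where $\widetilde\pi(A)=\pi(A)\{(A+D_L)(A+D_U)/(A+d)\}^{1/2}$ and
$$
F_m(A)=q\log(A+D_L)+p\log(A+D_U)+\frac{Q_L/m}{A+D_L}+\frac{Q_U/m}{A+D_U}.
$$
By the law of large numbers, $\widehat C_0\to C_0$, $Q_L/m\to q(A_0+D_L)$ and $Q_U/m\to p(A_0+D_U)$ in probability. In particular, $\sup_{A\ge0}|F_m-F|\to0$ in probability.

\medskip\noindent{\bf Step 2: the minimizers of $H_t$.}
We have $H_t'(A)=\{G(A)-\kappa^2t^2\}/(A+d)^2$, where
$$
G(A)=(A-A_0)(A+d)^2\Big\{\frac q{(A+D_L)^2}+\frac p{(A+D_U)^2}\Big\}.
$$
This function has the sign of $A-A_0$ and tends to infinity. On $(A_0,\infty)$, the variable $x=(A+D_U)/(A+D_L)$ decreases from $\rho$ to $1$, and
$$
G=(A_0+D_L)\frac{\rho-x}{x-1}(p+qx)^2\Big(q+\frac p{x^2}\Big),\qquad
\frac{d\log G}{dx}=h_p(x)-\frac1{\rho-x}.
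$$
Hence $G'$ is negative somewhere on $(A_0,\infty)$ if and only if $\rho>\rho_c(p)$. If $\rho\le\rho_c(p)$, the rational function $G$ is strictly increasing there, and every $H_t$ has a unique minimizer.

Now let $\rho>\rho_c(p)$. The condition $G'(A)<0$ can be written as
\begin{equation}\label{criterion}
u_p(x)(x-1)\frac{\rho-x}{\rho-1}>1 .
\end{equation}
Within $(1,\rho)$, the left side is positive exactly for $x>\max\{1,(p/q)^{2/3}\}$, and it vanishes at both ends of that interval. Its logarithm is concave in $\log x$ there. Indeed, each of
$$
\log(q^2x^3-p^2),\quad\log(x-1),\quad\log(\rho-x),\quad-\log(p+qx),\quad-\log(p+qx^2)
$$
has this property. Consequently there are $A_0<A_1<A_2$ such that $G$ strictly increases on $[A_0,A_1]$, strictly decreases on $[A_1,A_2]$, and strictly increases thereafter.

For $G(A_2)\le\kappa^2t^2\le G(A_1)$, consider the roots of $G=\kappa^2t^2$ on the two increasing branches. They are the only candidates for a global minimizer of $H_t$. The value of $H_t$ at the left root minus its value at the right root is continuous in $t^2$. By the formula for $H_t'$, it is negative at the lower end of this range and positive at the upper end. It therefore vanishes at some $t_*>0$, and $H_{t_*}$ has exactly two minimizers, with $A_0<A_-<A_1$ and $A_+>A_2$.

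Since $H_t=H_{t_*}+(t_*^2-t^2)V$ and $V$ is strictly increasing, every minimizer of $H_t$ is at most $A_-$ if $|t|<t_*$, and at least $A_+$ if $|t|>t_*$. In either case the minimizer is unique, because $G$ is injective on the corresponding branch. This also proves the uniqueness of $t_*$.

\medskip\noindent{\bf Step 3: the limit of the tilted posterior.}
We need the following form of Laplace's principle. Let $\Phi$ be continuous on $[0,\infty)$, with $\Phi(A)-\log(1+A)$ bounded, and let $\Phi_m\to\Phi$ uniformly. Let $O$ be an open neighborhood of the set of minimizers of $\Phi$. Then the density proportional to $\widetilde\pi e^{-m\Phi_m/2}$ gives mass at most $e^{-\eta m}$ to $O^c$ for large $m$, where $\eta>0$ depends only on $\Phi$ and $O$.

To see this, choose $\eta_0>0$ with $\Phi\ge\min\Phi+2\eta_0$ on $O^c$. Compare the integral over $O^c$ with the integral over $\{\Phi<\min\Phi+\eta_0\}$. The latter set has positive $\widetilde\pi$-measure, and $\widetilde\pi e^{-m_0\Phi/2}$ is integrable for some fixed $m_0$. The ratio is therefore at most $\exp\{-m\eta_0/2+o(m)\}$.

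It suffices to prove the theorem along a further subsequence of any given subsequence. We may thus assume that $C_m$ and the statistics in Step~1 converge almost surely, and fix such an outcome. The value $t_m$ that meets the benchmark satisfies
\begin{equation}\label{meanconstraint}
t_mE_gV(A)=C_m-\widehat C_0\longrightarrow c .
\end{equation}
Since $V(0)\le V\le\Db$, the sequence $t_m$ is bounded and its limit points are nonnegative. Consider any subsequence on which $t_m\to t$. By \eqref{two}, $A$ concentrates exponentially fast near the minimizers of $H_t$. By a normal tail bound, $S$ does the same near the corresponding values of $C_0+tV(A)$.

If the minimizer is unique, \eqref{meanconstraint} shows that $S$ concentrates at $C_0+c$. This proves (i). In case (ii), Step~2 shows that $t<t_*$ forces $c<c_-$, and that $t>t_*$ forces $c>c_+$. If $t=t_*$, every limiting law of $S$ is supported on the two points $C_0+c_\pm$. Then \eqref{meanconstraint} forces $c\in[c_-,c_+]$ and determines the weights in \eqref{mixture}, one of which is zero when $c$ is an endpoint. This proves the limit laws and the exponential bound. The variance converges because $S$ is the sum of a uniformly bounded variable and a centered error with variance $O(m^{-1})$.

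\medskip\noindent{\bf Step 4: separation from conditioning.}
Let $c\in(c_-,c_+)$. By \eqref{two}, the density of $A$ given $S=C_m$ is proportional to
$$
\widetilde\pi\,V^{-1/2}\exp\Big[-\frac m2\Big\{F_m+\frac{(C_m-\widehat C_0)^2}V\Big\}\Big].
$$
It concentrates near the minimizers of
$$
\Phi=F+\frac{c^2}V=H_{t_*}+2t_*c+\frac{(c-t_*V)^2}V .
$$
The last term has derivative $(t_*^2-c^2/V^2)V'$, which is negative on $[0,A_-]$ and positive on $[A_+,\infty)$. The function $H_{t_*}$ is minimal at $A_\pm$ and has zero derivative there. Hence the minimizers of $\Phi$ form a compact subset of the open interval $(A_-,A_+)$.

Put $B_L=(A+D_L)^{-1}$ and $B_U=(A+D_U)^{-1}$. Then $B_U=B_L/\{1+(D_U-D_L)B_L\}$ is a strictly concave function of $B_L$. Subtract from it the affine function of $B_L$ that agrees with it at $A_\pm$. The difference is bounded and continuous, vanishes at $A_\pm$, and is positive between them. Its expectation tends to zero under $g$, but has a positive lower limit under the conditioned posterior. Writing $E_{\rm CP}$ for expectation under the latter, we conclude that
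$$
\max_{\bullet\in\{L,U\}}|E_gB_\bullet-E_{\rm CP}B_\bullet|
$$
is eventually bounded below by a positive nonrandom constant.

By \eqref{cond}, $\Sigma(A)w$ is constant within groups. Thus, given $A$, conditioning on $S$ does not change the means of the within-group contrasts of $\theta$. Under both posteriors, the conditional mean of $\theta_i$ minus its group average is $(1-D_\bullet B_\bullet)(y_i-\bar y_\bullet)$, where $\bullet$ is the group of area $i$. Projecting onto the within-group contrasts gives
$$
\frac1m\|\ET-\CP\|^2\ge\sum_{\bullet\in\{L,U\}}\frac{Q_\bullet}mD_\bullet^2\,(E_gB_\bullet-E_{\rm CP}B_\bullet)^2 .
$$
This completes the proof of (ii).

\medskip\noindent{\bf Step 5: the two limits in (iii).}
Since $xh_p(x)\to1$ as $x\to\infty$, the ratio $\rho_c(p)$ is finite. Since $u_p(x)<2/x$, the inequality $h_p(x)>0$ implies $x>2$ and
$$
x+\frac1{h_p(x)}>x+\frac{x(x-1)}{x-2}=9+\frac{2(x-3)^2}{x-2}.
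$$
Thus $\rho_c(p)\ge9$. As $p\to0$, we have $h_p(3)\to1/6$, and so $\rho_c(p)\to9$.

Finally let $D_U\to\infty$. Note that $(\rho-x)/(\rho-1)=(A-A_0)/(A+D_L)$, and that $u_p(x)(x-1)\to2$ as $x\to\infty$. At $A_3=3A_0+2D_L$ and $A_4=\sqrt{D_U}$, the left side of \eqref{criterion} therefore tends to $4/3$ and $2$, respectively. Hence $A_-<A_3$ and $A_+>A_4$ for large $D_U$.

The function $F$ increases on $[A_0,\infty)$. Also $V(A_3)=O(1)$, while $V(D_U)$ has order $D_U$. The inequality $H_{t_*}(A_-)\le H_{t_*}(D_U)$ gives
$$
t_*^2\le\frac{F(D_U)-F(A_0)}{V(D_U)-V(A_3)}=O\Big(\frac{\log D_U}{D_U}\Big),
$$
so that $c_-\le t_*V(A_3)\to0$. The equality $H_{t_*}(A_-)=H_{t_*}(A_+)$ gives
$$
c_+^2\ge t_*^2\{V(A_+)-V(A_-)\}V(A_+)\ge\{F(A_4)-F(A_3)\}V(A_4)\longrightarrow\infty .
$$
This proves (iii). \qed

\bigskip
\begin{center}{\bf\large Appendix A4: Proof of Theorem~\ref{thm:crit}}\end{center}

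Use the normalization of Appendix~A1 and the basis $K$ of Appendix~A3, with $n=m-1$ and $p=k/m$. There are $m-k-1$ contrasts with $e_j=8/9$ and $z_j\sim N(0,1/9)$. There are $k-1$ contrasts with $e_j=0$ and $z_j\sim N(0,1)$. These are independent and unaffected by $\gamma$. The remaining contrast has $e_*=8p/9=O(n^{-1/2})$. Since $K_*^\top Dw=D_U\sqrt{q/k}\ne0$, its coordinate $z_*$ takes every real value as $C$ varies.

At $\tau=3/4$, the first type of contrast has $r_j=3$, and \eqref{U1} gives
$$
2U'(3/4)=r_*^2z_*^2-3n+O_P(\sqrt n),
$$
where the remainder does not depend on $C$. With probability tending to one, we can therefore choose $C$ so that $U'(3/4)=0$. For this choice, $z_*^2=3n+O_P(\sqrt n)$.

Write $x=\tau-3/4$. In \eqref{U2}, the term $c_*z_*^2$ is $O_P(\sqrt n)$. The contrasts with $e_j=0$ contribute $k-1$, and the prior term is bounded on $[1/2,7/8]$. Applying \eqref{nine} to the other contrasts, we obtain
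$$
U''\le Mnx^2+O_P(\sqrt n)\qquad\text{uniformly on }[1/2,7/8].
$$
We also have
$$
U''\ge\ep nx^2-O_P(\sqrt n)\qquad\text{uniformly on }(0,1/D_U).
$$
For $\tau\ge1/2$, this follows from \eqref{curv} because $\tau$ is bounded. For $\tau<1/2$, the right side of \eqref{curv} is at least $n/18$ with probability tending to one, which is more than enough.

Given $\alpha$, choose $L$ so that, with probability at least $1-\alpha$ for large $n$, both remainders are at most $L\sqrt n$ and $z_*^2\ge2n$. Integrate the two bounds twice from $3/4$. The lower bound gives
$$
\int e^{-\{U(\tau)-U(3/4)\}}d\tau\le n^{-1/4}\int_{\mathbb R}\exp\Big(-\frac{\ep s^4}{12}+\frac{Ls^2}2\Big)ds .
$$
The upper bound gives $U(\tau)-U(3/4)\le M/12+L/2$ for $|x|\le n^{-1/4}$. The density of $\tau$ is therefore at least $\eta_1n^{1/4}$ on an interval of length $2n^{-1/4}$, where $\eta_1>0$ does not depend on $n$. It follows that $\Var_g(\tau)\ge(2\eta_1/3)n^{-1/2}$.

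By \eqref{cond}, $w^\top\tht$ equals a constant minus $D_U\sqrt{q/k}\,z_*\tau r_*$. Since $(\tau r_*)'\ge1$ and $w^\top Dw=D_U/k$,
$$
\frac{\Var_g(w^\top\theta)}{w^\top Dw}\ge qD_Uz_*^2\Var_g(\tau)\ge\frac43\,qD_U\eta_1\sqrt n .
$$
As $q\to1$, the theorem follows. \qed

\end{document}
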